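# The Price of Symmetry and Cliques in $b$-Matching Anonymity

Claude

*Autonomous unpublished manuscript*

## Abstract

A data-set can be anonymized through a compatibility graph that is regular, symmetric or a union of cliques. We ask how many additional suppressions symmetry and cliques can force, and determine both answers up to constant factors. At anonymity level $k$, cliques (traditional $k$-anonymity) cost a factor $\Theta(\log k)$ in the worst case. Symmetry, with degrees between $k$ and $O(k)$, costs only a factor $\Theta(\log^* k)$. Thus symmetric graphs, which are known to share the sustained-attack guarantee of cliques, keep nearly all the utility of $b$-matching. For fixed $k$, such a graph can be found in polynomial time. The lower bound construction also shows that, unless NP = RP, $k$-anonymity cannot be approximated within $(\frac12-o(1))\ln k$ for large fixed $k$. This matches the known $O(\log k)$ algorithms.

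## 1 Introduction

In $k$-anonymity, entries of a data-set are replaced by $*$ symbols until every record is identical to at least $k-1$ others. Choromanski, Jebara and Tang [5] describe such a release by a compatibility graph made of cliques and relax it in two ways. Regular graphs, or $b$-matchings, offer the most freedom. Symmetric graphs offer less, but keep a guarantee of cliques: after $c$ records are identified, every other user still has at least $k-c$ possible records [5, lemma 4.5]. In their experiments with uniform anonymity, the first relaxation saved many stars and the second saved few. This article asks how large the savings can be, and how much of them must be given up for symmetry.

Related relaxations appear in [7, 18, 20], and a scalable algorithm for the model of [5] appears in [13]. These works measure the gain in utility empirically, and we know of no tight worst-case bound. A recent article [12] compares cliques with other graphs by their number of perfect matchings. For $b$-matching anonymity, the approximation ratio proved in [5] is $k$. For $k$-anonymity, the ratio $O(\log k)$ is achievable when $k$ is fixed [10, 16], whereas the published lower bounds we know of give APX-hardness [3, 4]. Meyerson and Williams [15] suggested that $\Omega(\log k)$ might be a lower bound. We prove this along the way.

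§ 2 defines the graph families and states the main theorem. § 3 gives the upper bounds, including an algorithm for symmetric graphs. § 4 constructs data-sets on which these bounds are tight, and § 5 applies the construction to hardness of approximation. All proofs are in the Supplement.

## 2 Compatibility graphs and the cost of restricting them

Consider a data-set $\mathbf X\in\mathbb Z^{n\times d}$ whose users all request the anonymity level $k$, where $2\le k\le n$. For a set $S$ of users, let $f(S)$ be the number of attributes that are not constant on $S$. The function $f$ is monotone and satisfies
$$f(S\cup T)\le f(S)+f(T)\quad\text{whenever } S\cap T\neq\emptyset. \tag{1}$$

A *compatibility graph* $G$ assigns to each user $v$ a set $N(v)\ni v$ of users whose original records must be compatible with the released record of $v$. It requires $s(G)=\sum_v f(N(v))$ stars. Fix a constant $C\ge104$.

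**Definition 2.1** *We consider three families of compatibility graphs.*

- *$\mathcal G_b$ (regular): every $N(v)$ has exactly $k$ members, and every user belongs to $N(v)$ for exactly $k$ users $v$.*
- *$\mathcal G_s$ (symmetric): $u\in N(v)$ if and only if $v\in N(u)$, and $k\le|N(v)|\le Ck$ for all $v$.*
- *$\mathcal G_k$ (cliques): the users are partitioned into groups of size between $k$ and $2k-1$, and $N(v)$ is the group of $v$.*

*The minima of $s(G)$ over these families are $\mathrm{opt}_b$, $\mathrm{opt}_s$ and $\mathrm{opt}_k$.*

Larger groups can be split at no cost, so $\mathrm{opt}_k$ is the usual $k$-anonymity optimum. Every clique of size at least $k$ contains a circulant $k$-regular graph, so $\mathrm{opt}_b\le\mathrm{opt}_k$. Clearly $\mathrm{opt}_s\le\mathrm{opt}_k$.

Why allow the degrees in $\mathcal G_s$ to exceed $k$? Take $k$ even and two different records, each repeated $k+1$ times. Then $\mathrm{opt}_k=0$. An exactly $k$-regular symmetric solution without stars would need a $(k-1)$-regular simple graph on $k+1$ vertices, which parity forbids. Some slack is therefore needed for a finite ratio. The privacy guarantee quoted above holds for symmetric graphs of arbitrary degrees, so it is unaffected. Our lower bound on $\mathrm{opt}_s$ applies in particular to exactly regular symmetric graphs.

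Recall that $\log^*k$ is the number of times the logarithm must be applied to $k$ to reach a value of at most 1.

**Theorem 2.1** *Take suprema over all data-sets for which the denominator is nonzero. As $k\to\infty$,*
$$\sup\frac{\mathrm{opt}_s}{\mathrm{opt}_b}=\Theta(\log^*k),\qquad \sup\frac{\mathrm{opt}_k}{\mathrm{opt}_s}=\Theta(\log k),$$
$$\Big(\frac12-o(1)\Big)\ln k\ \le\ \sup\frac{\mathrm{opt}_k}{\mathrm{opt}_b}\ \le\ 2(1+\ln k).$$
*All three lower bounds hold for binary data.*

This follows from theorems 3.1, 3.2, 4.1 and 4.2 below.

## 3 Approximation algorithms

We start from a linear program with one variable for each set $S$ of exactly $k$ users:
$$\Lambda=\min\Big\{k\sum_S w_Sf(S)\ :\ w\ge0,\ \ \sum_{S\ni v}w_S=1\text{ for all }v\Big\}. \tag{2}$$
A graph in $\mathcal G_b$ gives a feasible point by placing weight $1/k$ on each $N(v)$. Hence $\Lambda\le\mathrm{opt}_b$.

The upper bound for cliques follows from the set cover method of [10, 15, 16], to which the next lemma is also due.

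**Lemma 3.1** *The union of any family $\mathcal K$ of $k$-sets can be partitioned, in polynomial time, into groups $T$ of size between $k$ and $2k-1$ with $\sum_Tf(T)\le\sum_{S\in\mathcal K}f(S)$.*

**Theorem 3.1** *Every data-set satisfies $\mathrm{opt}_k\le2(1+\ln k)\Lambda$ and $\mathrm{opt}_k\le2C(1+\ln k)\,\mathrm{opt}_s$.*

The logarithm arises because sets must be sampled at rate about $\ln k$ to reach almost every user, and every sampled set is paid for by all $k$ of its members. A symmetric graph can spread this expense. When sets are sampled at rate $\tau$, only about $k/\tau$ members of each set need to *adopt* it, that is, to become compatible with it. A user who still needs neighbors collects them from all the sampled sets containing that user. This costs the user $\tau$ times the usual share, but it fails with probability only $e^{-\Omega(\tau)}$. The few users who fail can then afford an exponentially larger rate.

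In the algorithm, *joining* two users puts each in the neighborhood of the other. We write $w(u,v)=\sum_{S\ni u,v}w_S$. The absolute constants $\kappa$ and $\tau_1$ are fixed in the proof.

---

**Algorithm 1** symmetric rounding

Solve (2). Set $H(v)=\{u:w(u,v)\ge\frac1{100}\}$ and $r(v)=k-|H(v)|$.

Join each $v$ to all of $H(v)$. Set $R=\{v:r(v)>0\}$, $R^*=\emptyset$, $\mathcal K=\emptyset$ and $\tau=\tau_1$.

While $R\ne\emptyset$:

1. Move every $v\in R$ with $r(v)\le\tau$ from $R$ to $R^*$.
2. Independently draw Poisson$(\tau w_S)$ copies of each $S$. Call a copy *crowded* if $|S\cap R|\ge k/\tau^2$. Add the crowded copies to $\mathcal K$.
3. Each user lying in at most $2\tau$ copies adopts each of them independently with probability $16/\tau$.
4. Remove from $R$ all members of crowded copies. For each remaining $v\in R$, if at least $r(v)$ users outside $H(v)$ adopted a copy containing $v$, join $v$ to $r(v)$ of them and remove $v$ from $R$.
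5. Replace $\tau$ by $e^{\kappa\tau/3}$.

By a $b$-matching of minimum Hamming weight, join each $v\in R^*$ to $r(v)$ users outside $H(v)$, choosing no user more than $k$ times.

Apply lemma 3.1 to $\mathcal K$, join all pairs within each group, and output the graph.

---

**Theorem 3.2** *Algorithm 1 outputs a graph $\hat G\in\mathcal G_s$ with $\mathbb E\,s(\hat G)=O(\log^*k)\,\Lambda$. Its expected running time is $n^{O(k)}\mathrm{poly}(d)$.*

The ratio $k$ of [5] thus drops to $O(\log^*k)$, measured against the best regular graph even when that graph is asymmetric. In exchange, the running time is polynomial only for fixed $k$, and degrees may exceed $k$ by a constant factor.

## 4 Lower bounds

Hard instances of set cover do not transfer directly to our setting. In set cover we decide which sets are available. In a data-set every group of users is available, and the attributes that make the intended groups cheap tend to make others cheap too. We avoid this by representing users as lines in a finite vector space.

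### 4.1 Data-sets made of lines

From now on $k$ is large, $Q$ is a prime in $[\sqrt k,2\sqrt k]$ and $\Omega$ is a finite vector space over $\mathbb F_Q$. The symbol $\beta$ denotes a quantity bounded by $k^{-1/2+o(1)}$, not necessarily the same in each statement. The parameters $D$ and $\rho$ depend only on $k$ and satisfy
$$1\le D\le(\ln k)^{O(1)},\qquad k/(\ln k)^{O(1)}\le\rho\le2k.$$
A *pattern* is a tuple $e=(c_1,\dots,c_j)$ of colors from $\{1,\dots,m\}$, where $0\le j\le D$ and repetitions are allowed.

**Lemma 4.1** *Let $\mathcal E$ be a distribution on patterns. There are a space $\Omega$, disjoint color classes $V_1,\dots,V_m\subseteq\Omega$ with union $V$, and $n$ distinct affine lines in $\Omega$, such that*
$$|V_c|=(1+o(1))|V|/m,\qquad (1-o(1))\rho|V|\le n\le\rho|V|,\qquad |V|\ge k.$$
*Each line carries a tuple $(x_1,\dots,x_j)$ of distinct points of $V$ lying on it, called its marks, whose colors form a pattern in the support of $\mathcal E$. Moreover:*

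*(i) No two lines are parallel, and two lines can meet only in a point marked on both.*

*(ii) For all $g_1,\dots,g_D:V\to[0,1]$, with $\bar g_i(c)$ the mean of $g_i$ on $V_c$,*
$$\Big|\frac1n\sum_{\text{lines}}\prod_i g_i(x_i)-\mathbb E_{e\sim\mathcal E}\prod_i\bar g_i(c_i)\Big|\le\beta,$$
*where each product runs over the positions of the tuple.*

*The error terms are uniform in $m$ and $\mathcal E$. For fixed $k$ and given a sampler for $\mathcal E$, a randomized algorithm finds such a system in time $\mathrm{poly}(m)$ with probability $1-o(1)$.*

We turn the system into a binary data-set with one attribute for each of the $Q|\Omega|$ affine functions $\ell:\Omega\to\mathbb F_Q$. Each line is a user, whose record has a 1 at $\ell$ exactly when $\ell$ vanishes on the line. We may also add *blank* users, whose records are all zero. The letter $n$ continues to count only the lines. Write $\bar f=f/|\Omega|$.

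The *pencil* $T_x$ is the set of lines on which $x$ is marked. Exactly $|\Omega|$ affine functions vanish at $x$. Therefore
$$\bar f(S)\le1\ \text{ if $S$ consists of blanks and lines of one pencil},\qquad \bar f(S)\le Q\ \text{ for all } S. \tag{3}$$
The next lemma shows that there are essentially no other ways to form a cheap set.

**Lemma 4.2** *For every set $S$ of between $2$ and $Ck$ users there is a set $B(S)\subseteq V$ with $|B(S)|\le(1+o(1))\bar f(S)$ such that at most $k^{1/2+o(1)}\bar f(S)$ lines of $S$ have no mark in $B(S)$.*

The groups of a $k$-anonymization with $\sigma|\Omega|$ stars satisfy $\sum\bar f(S)\le\sigma/k$. Taking the union of their sets $B(S)$ gives the following.

**Corollary 4.1** *If $\mathrm{opt}_k\le\sigma|\Omega|$, then there is a set $B\subseteq V$ with $|B|\le(1+o(1))\sigma/k$ such that at most $\beta\sigma$ lines have no mark in $B$.*

### 4.2 The price of cliques

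By corollary 4.1, a $k$-anonymization must cover almost all lines by pencils. A regular graph needs only a fractional cover. So does a symmetric graph, if there are blank users to adopt the pencils.

**Theorem 4.1** *There are binary data-sets with $\mathrm{opt}_k\ge(\frac12-o(1))\ln k\cdot\max(\mathrm{opt}_b,\mathrm{opt}_s)$ and all three optima positive.*

### 4.3 The price of symmetry

Without blank users, the rounds of algorithm 1 turn out to be necessary. Suppose we know which pencils are adopted by at least $k/t$ users. An exponentially small fraction of the lines avoids all of them. Serving these lines costs a constant per user of the whole data-set, and this cost must be spent on pencils that are less popular, but only exponentially so. The argument can then be repeated at the next scale.

**Theorem 4.2** *There are binary data-sets with $\mathrm{opt}_s\ge\Omega(\log^*k)\cdot\mathrm{opt}_b>0$.*

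## 5 Hardness of $k$-anonymity

Lemma 4.1 accepts any distribution on patterns. We can therefore apply it to the set cover reductions of Lund and Yannakakis [14] and Feige [8], taken with constant parameters as in Trevisan [19].

**Theorem 5.1** *Let $\varepsilon>0$ and let $k$ be any sufficiently large constant. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial time algorithm approximates $\mathrm{opt}_k$ on binary data-sets within a factor $(\frac12-\varepsilon)\ln k$.*

The $O(\log k)$ algorithms of [10, 16] are thus optimal up to a constant factor.

## 6 Discussion

In the worst case, nearly all of the utility lost by $k$-anonymity is due to the requirement that users form disjoint groups. Symmetry, which suffices for the sustained-attack guarantee of [5], accounts for only an iterated logarithm. Our lower bound instances are very large, and they make no prediction about typical data. We leave open the leading constant for cliques, which lies between $\frac12$ and $2$, and the extension of theorem 3.2 to anonymity levels that vary between users.

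---

# Supplementary Material

We use two classical facts about bipartite graphs. First, the polytope of matrices with entries in $[0,1]$, prescribed zeros and integer bounds on row and column sums has integral vertices. Second, a regular bipartite graph has a perfect matching. By the second fact, the rows of any square 0/1 matrix with all row and column sums $k$ can be permuted to put ones on the diagonal, which gives a graph in $\mathcal G_b$.

## 7 Proof of lemma 3.1 and theorem 3.1

Suppose two sets of the family share a user. If one of them has more than $k$ members, remove that user from it. Otherwise replace both by their union, which has between $k$ and $2k-1$ members. By monotonicity and (1), the sum of $f$ does not increase. Each step preserves the union of the family and decreases the total size of its sets. Repeating until the sets are disjoint proves the lemma.

For sets of size at most $k$, the greedy algorithm finds a cover costing at most $1+\ln k$ times any fractional cover [6]. Applied to (2), it gives a cover by $k$-sets with $\sum f(S)\le(1+\ln k)\Lambda/k$. The groups from the lemma have fewer than $2k$ members, which proves the first bound.

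For the second bound, take $G\in\mathcal G_s$ and cover each $N(v)$ by at most $\lceil|N(v)|/k\rceil$ of its $k$-subsets. More economically, spread a total weight $|N(v)|/k^2\le C/k$ uniformly over all its $k$-subsets, so that each member of $N(v)$ receives weight $1/k$. Every user lies in at least $k$ neighborhoods. These weights therefore form a fractional cover of cost at most $Cs(G)/k$, and we conclude as before. ∎

## 8 Proof of theorem 3.2

Let $\lambda(v)=\sum_{S\ni v}w_Sf(S)$, so that $\sum_v\lambda(v)=\Lambda$.

**The initial graph.** The relation $u\in H(v)$ is symmetric and reflexive. Since $\sum_uw(u,v)=k$, we have $|H(v)|\le100k$. If an attribute is not constant on $H(v)$, then it distinguishes $v$ from some $u\in H(v)$. It is therefore not constant on sets $S\ni v$ of total weight at least $1/100$. Summing over attributes gives
$$f(H(v))\le100\lambda(v).$$
If $r(v)>0$, every $k$-set $S\ni v$ has at least $r(v)$ members outside $H(v)$. Fix a set $L(v,S)$ of exactly $r(v)$ such members.

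**The failure probability.** Condition on the history of the algorithm, and let $v\in R$ have $r=r(v)>\tau$. We show that $v$ remains in $R$ with probability $e^{-\Omega(\tau)}$.

Consider the pairs $(S,u)$ in which $S$ is a drawn copy containing $v$ and $u\in L(v,S)$. Let $m_u$ be the number of pairs involving $u$. Call $u$, and each pair involving it, *good* if $m_u\le\tau/16$ and $u$ lies in at most $2\tau$ copies.

The number of copies containing $v$ is Poisson$(\tau)$. So there are at least $r\tau/2$ pairs, except with probability $e^{-\tau/8}$. By the size-bias identity for Poisson variables, and since $w(u,v)<1/100$ for $u\in L(v,S)$, the expected number of pairs that are not good is at most
$$r\tau\Big(\Pr[1+\mathrm{Poi}(\tau)>2\tau]+\Pr[1+\mathrm{Poi}(\tau/100)>\tau/16]\Big)=r\tau\,e^{-\Omega(\tau)}.$$
By Markov's inequality there are at least $r\tau/4$ good pairs, except with probability $e^{-\Omega(\tau)}$.

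Fix copies for which this holds. A good user $u$ adopts a copy containing $v$ with probability at least $1-e^{-16m_u/\tau}\ge8m_u/\tau$, independently of the other users. The expected number of such adopters is at least $2r$. By the Chernoff bound there are at least $r$ of them, except with probability $e^{-r/4}\le e^{-\tau/4}$.

Hence there are absolute constants $\kappa>0$ and $\tau_1\ge16$ such that $v$ remains in $R$ with probability at most $e^{-\kappa\tau}$ whenever $\tau\ge\tau_1$. Increase $\tau_1$ so that also $e^{\kappa\tau/3}\ge2\tau$ for all $\tau\ge\tau_1$. Let $\tau_i$ and $R_i$ be the values of $\tau$ and $R$ at the start of round $i$. Then
$$\Pr[v\in R_i]\le(\tau_1/\tau_i)^3. \tag{4}$$
Step 1 empties $R$ once $\tau_i\ge k$, so there are $O(\log^*k)$ rounds.

**The final $b$-matching.** For $v\in R^*$ let $z_{vu}$ be the total weight of the sets $S\ni v$ with $u\in L(v,S)$. Then $z_{vu}\le w(u,v)\le1$. Row $v$ sums to $r(v)$, and each column sums to at most $k$. The Hamming weight of $z$ is at most $\sum_{v\in R^*}r(v)\lambda(v)$. By integrality, the required $b$-matching exists and has at most this weight.

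**Degrees.** Every user ends with at least $k$ neighbors, either through a group or through $H(v)$ together with $\max(r(v),0)$ further users. For the upper bound, $H(v)$ and these further users number at most $100k$. In round $i$, an adopter gains neighbors from at most $2\tau_i$ uncrowded copies, and hence gains at most $2k/\tau_i$. Over all rounds this is at most $4k/\tau_1\le k$. Being chosen in the final $b$-matching adds at most $k$ neighbors, and a group adds fewer than $2k$. The total is at most $104k$.

**Stars.** The neighborhood of a user is covered by sets containing that user: its set $H(v)$, the copies it adopted, the copies containing it while it was in $R$, its edges in the final $b$-matching, and its group. By (1) it suffices to add up their costs. The sets $H(v)$ contribute at most $100\Lambda$. Given $R_i$, the expected contributions of round $i$ are as follows.

- Adopted copies cost at most $16\Lambda$.
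- Copies containing users of $R_i$ cost those users at most $\tau_i\sum_{v\in R_i}\lambda(v)$.
- Users moved to $R^*$ account for at most $2\tau_i\sum_{v\in R_i}\lambda(v)$, counting both ends of each edge.
- By lemma 3.1, a crowded copy accounts for at most $2kf(S)\le2\tau_i^2|S\cap R_i|f(S)$. In expectation these sum to at most $2\tau_i^3\sum_{v\in R_i}\lambda(v)$.

By (4), each round contributes $O(\Lambda)$ in expectation, which proves the bound on stars. The program (2) has at most $n^k$ variables and every $\tau_i$ is $e^{O(k)}$, which gives the running time. ∎

## 9 Proof of lemma 4.1

Steps 2 and 3 use transference through dual functions, as in Green and Tao [11] and Conlon and Gowers [9]. See also the subsampling theorems of [2]. We give a direct argument with polynomial bounds.

Set $p=1/(mk^{10})$ and $\gamma=p^{D+1}$. Let $\Omega$ be the smallest vector space over $\mathbb F_Q$ with $|\Omega|\ge\gamma^{-30D}$. A random *frame* consists of independent uniform $a,b\in\Omega$ and uniformly random distinct scalars $\alpha_1,\dots,\alpha_D$. Its points $x_i=a+\alpha_ib$ are uniform and pairwise independent. Write
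$$\Phi(h_1,\dots,h_D)=\mathbb E\prod_ih_i(x_i).$$

**Step 1: bounded functions.** For $h_i:\Omega\to[0,1]$ we claim that
$$\Big|\Phi(h_1,\dots,h_D)-\prod_i\mathbb Eh_i\Big|\le D^2/Q. \tag{5}$$
Making the scalars independent changes $\Phi$ by at most $D^2/(2Q)$. It then equals $\mathbb E_{a,b}\prod_i(\mathbb Eh_i+\xi_i)$, where $\mathbb Eh_i+\xi_i$ is the mean of $h_i(a+\alpha b)$ over $\alpha\in\mathbb F_Q$. Pairwise independence gives $\mathbb E\xi_i=0$ and $\mathbb E\xi_i^2\le1/(4Q)$. By Taylor's theorem on $[0,1]^D$, the product differs from its linearization by at most $\sum_{i<j}|\xi_i\xi_j|$. This has expectation at most $D^2/(8Q)$, which proves (5).

**Step 2: there are few dual functions.** A *dual function* is a function
$$F(x)=\mathbb E\Big[\prod_{j\ne i}h_j(x_j)\ \Big|\ x_i=x\Big],\qquad h_j:\Omega\to[0,1].$$
We claim there is a family $\mathcal F$ of at most $\exp(\gamma^5|\Omega|)$ functions $\Omega\to\{0,\gamma,2\gamma,\dots,1\}$ such that every dual function $F$ satisfies $\mathbb E|F-\tilde F|\le2\gamma$ for some $\tilde F\in\mathcal F$.

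For $j\neq i$, put each $y\in\Omega$ into a set $\Omega_j$ with probability $\gamma^7h_j(y)$, all choices being independent. Define
$$F'(x)=\gamma^{-7(D-1)}\Pr[x_j\in\Omega_j\text{ for all }j\ne i\mid x_i=x].$$
Over the choice of the sets, $F'(x)$ has mean $F(x)$. The contributions of two frames are independent unless their $j$-th points agree for some $j\ne i$. For two independent frames conditioned on $x_i=x$, this has probability at most $D/|\Omega|$. Hence
$$\mathrm{Var}\,F'(x)\le\gamma^{-14D}D/|\Omega|\le\gamma^4.$$
By Markov's inequality, with probability at least $1-\gamma-D\gamma>0$ we have both $\mathbb E_x|F-F'|\le\gamma$ and $\sum_j|\Omega_j|\le\gamma^6|\Omega|$. The number of choices of $i$ and of sets this small is at most $D(eD/\gamma^6)^{\gamma^6|\Omega|}\le\exp(\gamma^5|\Omega|)$. Truncating each resulting $F'$ at 1 and rounding down to multiples of $\gamma$ gives $\mathcal F$.

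**Step 3: a sparse coloring.** Independently for each point, assign each color with probability $p$, and otherwise leave the point uncolored. Call the coloring *good* if
$$\big||V_c\cap L|-p|L|\big|\le\gamma^2|\Omega| \tag{6}$$
for every color $c$, whenever $L$ is $\Omega$ or a level set of a member of $\mathcal F$. By Hoeffding's inequality, each condition fails with probability at most $2\exp(-2\gamma^4|\Omega|)$. A union bound shows that the coloring is good with probability $1-o(1)$. In that case $|V_c|=(1+o(1))p|\Omega|\ge k$.

Fix a good coloring, a pattern $e$ and functions $g_i$. Let $\nu_c=\mathbf 1_{V_c}/p$. Put $\phi_i=g_i\nu_{c_i}$ at the positions of $e$, and $\phi_i=1$ at the remaining positions. We replace the functions at the positions of $e$, one at a time, by functions with values in $[0,1]$.

When position $i$ is treated, all other functions take values in $[0,1/p]$. So $\Phi=p^{-(D-1)}\mathbb E[\phi_iF]$ for a dual function $F$. Choose $\tilde F$ as in step 2. On each level set $L$ of $\tilde F$, let $h_i$ equal the mean of $g_i$ on $V_{c_i}\cap L$, or 0 if that set is empty. By (6),
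$$|\mathbb E[(\phi_i-h_i)\mathbf 1_L]|\le\gamma^2/p.$$
There are at most $2/\gamma$ level sets, so $|\mathbb E[\phi_i-h_i]|$ and $|\mathbb E[(\phi_i-h_i)\tilde F]|$ are both at most $2\gamma/p$. Also $|\mathbb E[(\phi_i-h_i)(F-\tilde F)]|\le2\gamma/p$. Replacing $\phi_i$ by $h_i$ therefore changes $\Phi$ by at most $4\gamma p^{-D}=4p$. By (6) with $L=\Omega$, we also have $|\mathbb Eh_i-\bar g_i(c_i)|\le3p$. After all replacements, (5) gives
$$\Big|\Phi(\phi_1,\dots,\phi_D)-\prod_i\bar g_i(c_i)\Big|\le D^2/Q+7Dp\le2D^2/Q. \tag{7}$$

An *$e$-frame* is a random frame conditioned on $x_i\in V_{c_i}$ at every position of $e$. These points are its marks. Taking all $g_i=1$ in (7) shows that an $e$-frame has density at most $2\prod_i\nu_{c_i}(x_i)$ relative to a random frame. Dividing the general case of (7) by this special case shows that an $e$-frame satisfies
$$\mathbb E\prod_ig_i(x_i)=\prod_i\bar g_i(c_i)+O(D^2/Q).$$

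**Step 4: sampling.** Draw $n_0=\lfloor\rho|V|\rfloor$ independent samples, each consisting of a pattern $e\sim\mathcal E$ and an $e$-frame. There are $2^{D|V|}$ tuples of functions $g_i:V\to\{0,1\}$. For each tuple, the sample mean of $\prod_ig_i(x_i)$ deviates from its expectation by more than $\sqrt{D/\rho}$ with probability at most $2\exp(-2n_0D/\rho)$. So with probability $1-o(1)$ no tuple deviates. The deviation is affine in each $g_i$, so the same bound holds for $[0,1]$-valued functions. Both $\sqrt{D/\rho}$ and $D^2/Q$ are at most $k^{-1/2+o(1)}$. Thus the samples satisfy (ii).

**Step 5: deletion.** A sample is *degenerate* if $b=0$. Otherwise it defines the line $a+\mathbb F_Qb$, and its marks are distinct. Two nondegenerate samples *clash* if their lines are equal, or if they have no common mark and their lines meet or are parallel. Delete all degenerate and clashing samples. The remaining lines satisfy (i).

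On a good coloring, a sample is degenerate with probability at most $2p^{-D}/|\Omega|$. Two samples have equal lines with probability at most $4p^{-2D}Q^2/|\Omega|^2\le1/|\Omega|$.

For the other kind of clash, apply the density bound and then average over all colorings. The marks involved are all distinct, so the product of the factors $\nu_c$ has mean 1. Two unconditioned frames give lines that meet or are parallel with probability at most $(Q^2+Q)/|\Omega|$. So the probability that the coloring is good and two given samples clash is $O(k/|\Omega|)$.

On a good coloring $n_0\le4k^{-9}|\Omega|$. The deleted fraction, counted as zero for other colorings, therefore has expectation $O(k^{-8})$. With probability $1-o(1)$ it is at most $1/k$, and (ii) survives.

For fixed $k$, the space $\Omega$ has size $\mathrm{poly}(m)$, and all frames can be enumerated. The family $\mathcal F$ is used only in the analysis. Hence the construction takes polynomial time. ∎

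## 10 Proof of lemma 4.2

Assume $S$ contains a line, since otherwise $B(S)=\emptyset$ works. Let $\ell$ be a uniformly random affine function. It vanishes on a given line with probability $Q^{-2}$. By (i), it vanishes on two given lines with probability $Q^{-3}$ if they share a mark and $Q^{-4}$ otherwise. Put
$$\mu=Q\Pr[\ell\text{ vanishes on some line of }S]\ \ge\ 1/Q.$$
Since $|S|\ge2$, the attribute $\ell$ equals 1 throughout $S$ with probability at most $Q^{-3}$. Hence $\bar f(S)\ge\mu-Q^{-2}\ge(1-1/Q)\mu$, and it suffices to prove both bounds with $\mu$ in place of $\bar f(S)$.

Let $M=QD\ln k$, and let $B=B(S)$ consist of the points marked on at least $M$ lines of $S$. Then $|B|\le CkD/M\le CQ/\ln k$. Condition on $\ell(x)=0$ for some $x\in B$. The events that $\ell$ vanishes on the lines of $S\cap T_x$ are then pairwise independent, each with probability $1/Q$. By Chebyshev's inequality, the probability that none occurs is at most $Q/M$. The events $\ell(x)=0$ for $x\in B$ are also pairwise independent. Inclusion–exclusion gives
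$$\mu\ge Q\Big(\frac{|B|}Q-\frac{|B|^2}{2Q^2}-\frac{|B|}{Q}\cdot\frac QM\Big)=(1-o(1))|B|.$$

Suppose $j>0$ lines of $S$ have no mark in $B$, and let $Y$ count those on which $\ell$ vanishes. Each of these lines meets at most $DM$ other lines of $S$. So $\mathbb EY=j/Q^2$ and, using $j\le CQ^2$,
$$\mathbb EY^2\le\frac j{Q^2}+\frac{jDM}{Q^3}+\frac{j^2}{Q^4}\le\frac j{Q^2}\,(1+D^2\ln k+C).$$
Since $\mu\ge Q\Pr[Y>0]\ge Q(\mathbb EY)^2/\mathbb EY^2$, we obtain $j\le Q(1+D^2\ln k+C)\mu=k^{1/2+o(1)}\mu$. ∎

## 11 Proof of theorem 4.1

Apply lemma 4.1 with one color, the single pattern of length $D=\lceil\ln^2k\rceil$, and $\rho=k/D^2$. Put $W=k|V|/D$, so that $n=(1-o(1))W/D$.

Split each pencil into as few pieces of at most $k$ lines as possible. There are at most $|V|+nD/k=(1+o(1))|V|$ pieces, and each line lies in $D$ of them. List every piece $\lceil k/D\rceil$ times. Then remove surplus occurrences so that each line lies in exactly $k$ listed sets. The list has $P\le(1+o(1))W$ sets. Add $Z$ blank users to the data-set, where $Z\ge P$ is a multiple of $k$.

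**A regular graph.** Extend the list with empty sets to length $n+Z$. Fill the sets up to size $k$ one after another, taking blanks in cyclic order. This uses $(n+Z)k-nk=Zk$ places, so each blank is used exactly $k$ times. No set receives the same blank twice because $Z\ge k$. By (3), $\mathrm{opt}_b\le P|\Omega|$.

**A symmetric graph.** Assign the $P$ listed sets to distinct blanks, and join each such blank to the lines of its set. Partition the blanks into cliques of size $k$, and join every user to itself. All degrees lie between $k$ and $2k$. The blanks need at most $P|\Omega|$ stars in total. Each line needs $|\Omega|/Q$ stars, one for each 1 in its record. Thus $\mathrm{opt}_s\le(1+o(1))W|\Omega|$.

**Cliques.** Write $\mathrm{opt}_k=tW|\Omega|$. We may assume $t\le\ln k$. The set $B$ of corollary 4.1 has density $\theta\le(1+o(1))t/D=o(1)$ in $V$. Apply (ii) with every $g_i$ the indicator of $V\setminus B$. This gives
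$$e^{-(1+o(1))t}\le(1-\theta)^D\le\beta+\beta tW/n\le k^{-1/2+o(1)}.$$
Hence $t\ge(\frac12-o(1))\ln k$. All three optima are positive because the record of a line differs from every other record. ∎

## 12 Proof of theorem 4.2

Apply lemma 4.1 with one color, the single pattern of length $D=\lceil\ln^2k\rceil$, and $\rho=2k/D$. We add no blanks.

**Removing small pencils.** While some pencil has between $1$ and $k-1$ lines, delete its lines. Let $\theta$ be the density in $V$ of the points whose pencils have been treated so far. At most $k\theta|V|\le0.6D\theta n$ lines have been deleted. By (ii), at least $(1-(1-\theta)^D-\beta)n$ have been deleted, and this is at least $(0.9D\theta-\beta)n$ as long as $D\theta\le0.2$. So $D\theta\le0.2$ implies $D\theta\le4\beta$. Each step increases $D\theta$ by $D/|V|=o(1)$, so $D\theta$ never exceeds $4\beta$. At most $3\beta n$ lines are deleted.

Our data-set consists of the remaining lines, and $n$ now denotes their number. Properties (i) and (ii) still hold, every nonempty pencil has at least $k$ lines, and $(2-o(1))k\le nD/|V|\le2k$.

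**A regular graph.** For each nonempty pencil let $\mathbf r_x=(k/|T_x|)\mathbf 1_{T_x}$. This vector has entries in $[0,1]$ and sum $k$. Moreover
$$\sum_x\frac{|T_x|}D=n,\qquad\sum_x\frac{|T_x|}D\,\mathbf r_x=k\mathbf 1.$$
Form a matrix with $\lfloor|T_x|/D\rfloor$ rows equal to $\mathbf r_x$ for each $x$. The fractional parts of the numbers $|T_x|/D$ sum to an integer $n'\le|V|$. Add $n'$ rows, each equal to the average of the $\mathbf r_x$ weighted by these fractional parts. The result is an $n\times n$ matrix with entries in $[0,1]$ and all row and column sums $k$. By integrality, its support contains a 0/1 matrix with the same sums. By (3),
$$0<\mathrm{opt}_b\le(n+Q|V|)|\Omega|=(1+o(1))n|\Omega|.$$

Now let $G\in\mathcal G_s$ have $s(G)=A_0n|\Omega|$. We must show $A_0=\Omega(\log^*k)$, so assume $A_0\le\log^*k$. Put $A=2A_0+1$ and $B(v)=B(N(v))$. Let $q(x)$ be the number of lines $v$ with $x\in B(v)$. By lemma 4.2,
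$$\sum_xq(x)=\sum_v|B(v)|\le An. \tag{8}$$

**Most lines are served through few of their marks.** Call a line $v$ *typical* if it has a set of at most $|B(v)|$ marks $y$ whose values $q(y)$ sum to at least $k/2$. We show that all but a fraction $k^{-0.1+o(1)}$ of the lines are typical.

An *arc* is an ordered pair $(v,u)$ with $u\in N(v)$. Where possible, give the arc one *type* $(x,y)$, where $x\in B(v)$ is a mark of $u$ and $y\in B(u)$ is a mark of $v$. By symmetry and lemma 4.2, at most $nk^{1/2+o(1)}$ arcs have no type. We discard these. Define
$$P(y,x)=\{v\in T_y:x\in B(v)\},$$
and call this set *large* if it has at least $k^{0.9}$ members. An arc $(v,u)$ of type $(x,y)$ has $v\in P(y,x)$. We discard it in each of the following three cases.

1. *$q(x)>k^{1.1}$.* By (8) there are at most $Ank^{-1.1}$ such points. By (ii), at most $(2Ak^{-0.1}+\beta)n$ lines $u$ have one of them as a mark. Each $u$ is the second member of at most $Ck$ arcs.

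2. *$P(y,x)$ is not large.* For a given $u$ there are at most $D|B(u)|$ types, each with fewer than $k^{0.9}$ choices of $v$. This accounts for at most $DAnk^{0.9}$ arcs.

3. *$q(x)\le k^{1.1}$ and $v$ lies in large sets $P(y_1,x)$ and $P(y_2,x)$ with $y_1\ne y_2$.* Since $\sum_y|P(y,x)|=Dq(x)$, at most $Dq(x)k^{-0.9}$ points $y$ give a large set for this $x$. Two points lie on at most one line. So there are at most $D^2q(x)^2k^{-1.8}\le D^2q(x)k^{-0.7}$ choices of $v$. Summing over $x$ accounts for at most $CD^2Ank^{0.3}$ arcs.

In total we discard at most $nk^{0.9+o(1)}$ arcs. So all but a fraction $k^{-0.1+o(1)}$ of the lines $v$ keep at least $k/2$ arcs $(v,u)$. Among the types of the arcs kept by $v$, the point $x\in B(v)$ determines $y$. Hence at most $|B(v)|$ points $y$ occur. Each occurs in at most $q(y)$ of these arcs, because $y\in B(u)$. Therefore $v$ is typical.

**Every scale has a constant cost.** Let $z(y)=q(y)/k$. By (8), the mean of $z$ on $V$ satisfies $D\bar z\le2A$. Fix $t$ with $1\le t\le\ln\ln k$ and define
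$$t'=64Ae^{4At},\qquad g=z\cdot\mathbf 1[1/t'\le z<1/t].$$
We claim that the mean of $g$ satisfies
$$D\bar g>1/16. \tag{9}$$

Suppose not. The set $U=\{y:z(y)<1/t\}$ has density $\sigma\ge1-2At/D\ge1/2$, so
$$\sigma^D\ge e^{-4At}=k^{-o(1)}.$$
By (ii), at least $(\sigma^D-\beta)n$ lines have all their marks in $U$. Apply (ii) again, with $g$ in one position and $\mathbf 1_U$ in the others, and sum over positions. The sum of $\sum_ig(x_i)$ over these lines is then at most
$$(D\bar g\,\sigma^{D-1}+D\beta)n\le(\sigma^D/8+D\beta)n.$$
So at most $(\sigma^D/2+4D\beta)n$ of them have $\sum_ig(x_i)\ge1/4$. Both $D\beta$ and the fraction of atypical lines are $o(\sigma^D)$. It follows that at least $\sigma^Dn/4$ typical lines have all marks in $U$ and $\sum_ig(x_i)<1/4$.

Such a line $v$ has at most $|B(v)|$ marks whose $z$-values sum to at least $1/2$. Those with $z\ge1/t'$ contribute less than $1/4$. Hence $|B(v)|\ge t'/4$. This gives
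$$\sum_v|B(v)|\ge\sigma^Dnt'/16\ge4An,$$
contradicting (8). This proves (9).

**Counting scales.** Let $t_0=1$ and $t_{j+1}=64Ae^{4At_j}$. The intervals $[1/t_{j+1},1/t_j)$ are disjoint and $D\bar z\le2A$. By (9), we must have $t_j>\ln\ln k$ for some $j\le32A$. For $j\ge1$ we have $t_j\ge64A$, and hence $t_{j+1}\le t_je^{t_j^2}\le\exp(\exp t_j)$. Also $\log^*t_1=O(A)$. Therefore $\log^*k=O(A)$, and $A_0=\Omega(\log^*k)$. ∎

## 13 Proof of theorem 5.1

A *label cover* instance consists of a bipartite graph, regular on each side, with left vertex set $A$, an alphabet $\Sigma$ and a map $\pi_{ab}:\Sigma\to\Sigma$ on each edge. A labeling of the vertices satisfies the edge $ab$ if $\pi_{ab}$ sends the label of $a$ to the label of $b$. We use the following consequence of the PCP and parallel repetition theorems [1, 17], in the regular form of [8]. There is an absolute constant $c_0$ such that, for every fixed $\eta\in(0,\frac12)$ and with $|\Sigma|\le\eta^{-c_0}$, it is NP-hard to distinguish satisfiable instances from instances in which no labeling satisfies more than a fraction $\eta$ of the edges.

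**The reduction.** Take $h=\lceil\ln k\rceil$ and $\eta=h^{-9}$. The colors are the pairs in $A\times\Sigma$. To draw a pattern, choose a uniform right vertex $b$, independent uniform neighbors $a_1,\dots,a_h$ of $b$, and a uniform map $\psi:\Sigma\to\{1,\dots,h\}$. The pattern lists all pairs $(a_i,\alpha)$ with $\psi(\pi_{a_ib}(\alpha))=i$. These colors are distinct, and there are at most $D=h|\Sigma|=(\ln k)^{O(1)}$ of them.

Apply lemma 4.1 with $\rho=k/(|\Sigma|\ln k)$, and add $k(|V|+1)$ blanks. Put $W=k|V|/|\Sigma|$, so that $n=(1-o(1))W/\ln k$. For fixed $k$ the data-set has polynomial size. Assume below that the construction succeeds.

**Satisfiable instances.** Fix a satisfying labeling. Select every point whose color has the form $(a,\text{label of }a)$. This selects $(1+o(1))W/k$ points. Every pattern contains a selected color, namely the one at $a_i$ for $i=\psi(\text{label of }b)$. Assign each line to one of its selected marks. For each selected point, form a group from its assigned lines and $k$ blanks. The remaining blanks form one more group. By (3),
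$$\mathrm{opt}_k\le\big(n+(1+o(1))W\big)|\Omega|=(1+o(1))W|\Omega|.$$

**Instances of value at most $\eta$.** Write $\mathrm{opt}_k=tW|\Omega|$. We show $t\ge(\frac12-o(1))\ln k$, so assume $t\le\frac12\ln k$. Take $B$ from corollary 4.1 and put $\theta_c=|B\cap V_c|/|V_c|$. By (ii),
$$\mathbb E_e\prod_{c\in e}(1-\theta_c)\le\beta+\beta tW/n\le k^{-1/2+o(1)}. \tag{10}$$

Independently put each label $\alpha$ on the *list* of each $a\in A$ with probability $\theta_{(a,\alpha)}$. The left side of (10) is the probability that a random pattern contains no listed color. Each $a_i$ is uniform on $A$, so its list has expected size $t_1\le(1+o(1))t\le h$.

Let $\mathcal A$ be the event that the $h$ projected lists $\pi_{a_ib}(\text{list of }a_i)$ are pairwise disjoint. By Markov's inequality, the probability that one of the $h$ lists has more than $h^3$ members is at most $1/h$.

Now fix all the lists. Let $\zeta$ be the probability that the lists of $a_1$ and $a_2$ both have at most $h^3$ members and their projections intersect. Label each left vertex by a random member of its list. Label each right vertex by projecting an independent random member of the list of a random neighbor. Use arbitrary labels for empty lists. This satisfies a fraction at least $\zeta/h^6$ of the edges in expectation, so $\zeta\le h^6\eta$. A union bound over pairs gives
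$$\Pr[\mathcal A]\ge1-1/h-h^8\eta=1-2/h.$$

Let $Y$ be the total size of the $h$ lists. On $\mathcal A$, avoiding the listed colors forbids one value of $\psi$ at each of at most $Y$ distinct labels. This has probability at least $(1-1/h)^Y$. Since $\mathbb E[Y\mid\mathcal A]\le ht_1/(1-2/h)$, Jensen's inequality shows that the left side of (10) is at least
$$(1-2/h)(1-1/h)^{ht_1/(1-2/h)}\ge\tfrac12e^{-(1+o(1))t}.$$
Hence $t\ge(\frac12-o(1))\ln k$.

The optima in the two cases differ by a factor $(\frac12-o(1))\ln k$. For large fixed $k$, a $(\frac12-\varepsilon)\ln k$ approximation would distinguish them with bounded error. This would give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. ∎
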